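# Private linear regression in an unbounded domain: the price is an iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of differentially private linear regression depends on the size of the domain when nothing is assumed about the design. Let $B=\|\mathcal X\|\|\Theta\|/\|\mathcal Y\|$. We give a polynomial-time $(\epsilon,\delta)$-DP algorithm with excess risk $\tilde O(d^2\log^*B/(n\epsilon))$ on every distribution, and the corresponding guarantee on every data set. Conversely, for $d\ge2$, every private learner has worst-case excess risk of order at least $\min\{1,d\log^*(B/\sqrt d)/(n\epsilon)\}$. The dependence on the domain is therefore $\log^*B$, up to polylogarithmic factors in $n/\delta$. In particular, regression over all of $\mathbb R^2$ is learnable at rate $O(1/n)$ without privacy, but no private learner is uniformly consistent.

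## 1 Introduction

One attraction of least squares is that it needs no bound on the coefficients. With bounded labels, a variant of it predicts as well as the best linear function up to $O(d/n)$, for every feature distribution (Forster and Warmuth, 2002).

Wang (2018) asked how much of this survives differential privacy. His algorithms AdaSSP and AdaOPS run without a bound on the coefficients. Their error on a general design, however, grows with the squared norm of the least squares solution.

**Can that dependence be removed?** There is evidence that it can. No bound on the coefficients is needed for data with bounded leverage and residuals (Brown et al., 2024), or for solving exact linear equations (Kaplan et al., 2025). We show that for general regression the answer is no, but that the unavoidable dependence is extremely mild.

We make three contributions.

1. We give a polynomial-time algorithm whose error depends on the domain only through $\log^*B$. It rests on a new private preconditioner for arbitrary data.
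2. We prove that the factor $\log^*B$ is necessary, whatever the form of the predictor or the running time.
3. We show that $B$ need not be known. One private predictor competes with every $\theta\in\mathbb R^d$ at a price proportional to $\log^*(2+\|\theta\|)$.

**Outline.** Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 states the algorithms and theorems. The proofs are in the appendices.

## 2 Notations and setup

Records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are scaled so that $\|x_i\|\le1$ and $|y_i|\le1$. We compete with $\|\theta\|\le B$, where $B\ge2$. In the original units, $B=\|\mathcal X\|\|\Theta\|/\|\mathcal Y\|$ and all errors are multiplied by $\|\mathcal Y\|^2$. The number $n$ is a public upper bound on the number of records.

We write $\log^*B$ for the number of applications of $\log_2$ that bring $B$ to at most $1$. Let $[u]_K$ be $u$ clipped to $[-K,K]$, and let $\|v\|_A^2=v^TAv$. The symbols $c,C$ denote universal constants, and $\tilde O$ hides powers of $\log(n/\delta)$ only.

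**Metric of success.** For a function $f$, define
$$F(f)=\sum_i(y_i-f(x_i))^2,\qquad R(f)=\mathbb E(y-f(x))^2 .$$
We write $F(\theta)$ and $R(\theta)$ for the linear function $x\mapsto x^T\theta$. Our algorithm returns a clipped predictor $f_\theta(x)=[x^T\theta]_1$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
for all events $E$ and all $S,S'$ that differ by adding or removing a record. We take $\epsilon,\delta\in(0,1]$.

**Leverages and pivots.** For a set $S$ of records, put
$$V(S)=B^{-2}I+\sum_{i\in S}x_ix_i^T,\qquad |v|_S=\|v\|_{V(S)^{-1}},\qquad h_i(S)=|x_i|_S^2 .$$
The norm $|\cdot|_S$ increases when records are removed, and
$$\sum_{i\in S}h_i(S)=d-B^{-2}\operatorname{tr}V(S)^{-1}\le d. \tag{1}$$
Let $E_j=\operatorname{span}(e_1,\dots,e_j)$. The $j$-th *pivot* is
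$$q_j(S)=\min\{|v|_S: v\in e_j+E_{j-1}\}\in[(2n)^{-1/2},B].$$
Its minimizer $v_j(S)$ is orthogonal to $E_{j-1}$ in the inner product of $|\cdot|_S$.

## 3 A survey of prior work

### 3.1 Information-theoretic lower bounds

Shamir (2015) showed that a learner restricted to linear outputs pays a polynomial price in $B$, even without privacy. This is why we clip. Arora et al. (2022) gave private lower bounds that are polynomial in $B$ in high dimension, but these do not determine what happens as $B\to\infty$ with $d$ fixed.

The iterated logarithm appears in the lower bound of Bun et al. (2015) for the *interior point problem*, which asks for a number between the smallest and largest inputs. Alon et al. (2019) and Fioravanti et al. (2024) extended it to classification. Our hard distributions encode a branch of a binary tree, the structure studied in the latter paper. We reduce directly from the interior point problem, which also gives the factor $d/\epsilon$.

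### 3.2 Existing algorithms and our contribution

The table lists bounds that hold for every design, omitting logarithms of $n/\delta$.

| Method | Excess in $F$ | Time |
|---|---|---|
| AdaSSP, AdaOPS (Wang, 2018) | $\sqrt d\,B^2/\epsilon$ | polynomial |
| NoisySGD on the Huber loss (Bassily et al., 2014), then clipping | $\sqrt d\,B/\epsilon$ | polynomial |
| Exponential mechanism on a net of clipped predictors | $d\log B/\epsilon$ | exponential |
| **Theorem 1** | $d^2\log^*B/\epsilon$ | polynomial |

Lev et al. (2026) sharpen the guarantees of AdaSSP, still with polynomial dependence on the coefficient norm. Chen et al. (2025) obtain rates adapted to the feature distribution, for coefficients in a known ball.

For the related task of learning halfspaces on a grid $G^d$, the known sample bounds include $d^{2.5}2^{O(\log^*|G|)}$ (Kaplan et al., 2020) and $d^{5.5}\log^*|G|$ (Nissim et al., 2025). Those algorithms take time exponential in $d$.

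### 3.3 Other related work

We use the interior point algorithm of Cohen et al. (2023) as a black box. The idea that an influential record should soon be discarded appears in their slicing method and in the set cover analysis of Gupta et al. (2010).

Step 2 of Algorithm 2 is a noisy iteration for a scatter estimator of the type introduced by Maronna (1976). It follows the private preconditioners of Kamath et al. (2019) and Chen et al. (2025). Step 4 refits clipped residuals, as in Tang et al. (2024). Our generalization argument uses the offset method of Liang et al. (2015). To our knowledge, Algorithm 1 and its analysis are new.

## 4 Main results: the price of an unbounded domain

Put $L=\lceil\log_2(n^{10}/\delta)\rceil$ and $\beta=2^{-L}$. We assume that $n$ exceeds $d$, $L$, $\log^*B$ and a large constant. Otherwise the zero predictor already meets our upper bounds.

The main difficulty is that the design may have $d$ very different scales, in unknown directions, each sensitive to a single record. Algorithm 1 erodes the data by removing records with probability proportional to their leverage. A record then cannot affect the pivots for long, so the $d$ scales can be released one at a time. Each released scale makes the next direction stable enough to release as well.

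Let IP be the interior point algorithm of Fact 8, on the integers in $[-\log_2(2n)-1,\ \log_2B+1]$. We run it with privacy parameters $(1/(36dL),\beta)$ and failure probability $\beta$. It takes $N=\tilde O(d\log^*B)$ inputs.

**Algorithm 1: Erode**

*Input:* a set $S$ of records. Put $\sigma=2^L$. For $j=1,\dots,d$:

1. Store $v=v_j(S)$.
2. Repeat the following $N$ times.
   - Note down $\lfloor\log_2q_j(S)+U\rfloor$, with a fresh $U$ uniform on $[0,1)$.
   - Remove at most one record from $S$, choosing $i$ with probability $h_i(S)/(2d)$.
3. Apply IP to these $N$ integers. If it returns $k$, set $t_j=2^k$.
4. Set $u_j=2v/t_j+\sum_{l<j}\xi_lu_l$, with fresh independent $\xi_l$ uniform on $[-\sigma,\sigma]$. Then multiply $u_1,\dots,u_{j-1}$ by $1+\sigma$.

*Output:* $M_0=d\sum_ju_ju_j^T$.

The output is accurate only up to a factor $2^{O(dL)}$, but this factor does not involve $B$. Algorithm 2 refines it and then solves the regression problem.

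**Algorithm 2: ErodeSSP**

*Input:* the data, $\epsilon$, $\delta$, $B$. With $c$ sufficiently small, put
$$\rho=\frac{\epsilon}{30L},\quad T=6dL,\quad \eta=\frac1{40L},\quad \tau=\frac c{dL^4},\quad \gamma=2\sqrt{L\tau},\quad \kappa=12L^{3/2}.$$

1. Include each record in $S$ independently with probability $\rho$. Run Erode on a copy of $S$ to obtain $M_0$.
2. Define
$$w_i(M)=\min\Big\{1,\frac{\tau}{x_i^TM^{-1}x_i}\Big\},\qquad G(M)=B^{-2}I+\sum_{i\in S}w_i(M)x_ix_i^T.$$
For $t=0,\dots,T-1$, release
$$M_{t+1}=\tfrac12M_t+G(M_t)+M_t^{1/2}\Xi_tM_t^{1/2}.$$
Here $\Xi_t$ is symmetric with independent $\mathcal N(0,16\tau^2TL)$ upper triangular entries. If $M_{t+1}\not\succeq(\frac12-\eta)M_t$, stop and output $0$.
3. With $c_L=\sum_{u=1}^L2^{1-u}$, set
$$M=\frac{M_T}{c_L},\qquad \Omega=B^{-2}I+\frac{2^{-L}M_{T-L}}{c_L},\qquad \bar w_i=\frac1{c_L}\sum_{u=1}^L2^{1-u}w_i(M_{T-u}),$$
and $(a_i,b_i)=\sqrt{\bar w_i}\,(x_i,y_i)$.
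4. Set $\theta_0=0$. For $t=0,\dots,L-1$, with $K_t=2^{L-t}$:
   - Release $\#\{i\in S:|b_i-a_i^T\theta_t|>K_t/4\}+\mathcal N(0,36L^2)$. If this is at least $\kappa+32$, or if $t=L-1$, stop and output $\tilde\theta=\theta_t$.
   - Otherwise put $g_t=\sum_{i\in S}a_i[b_i-a_i^T\theta_t]_{K_t}-\Omega\theta_t$, and release
$$\theta_{t+1}=\theta_t+M^{-1}g_t+M^{-1/2}\zeta_t,\qquad \zeta_t\sim\mathcal N(0,36L^2\gamma^2K_t^2I).$$

**Theorem 1.** *Algorithm 2 uses $\mathrm{poly}(n,d,\log B)$ real arithmetic and sampling operations, and has the following properties.*

*(i) It is $(\epsilon,\delta)$-DP.*

*(ii) For every data set,*
$$\mathbb E\,F(f_{\tilde\theta})\le\min_{\|\theta\|\le B}F(\theta)+\tilde O\Big(\frac{d^2\log^*B}{\epsilon}\Big).$$

*(iii) For $n$ i.i.d. records from any distribution,*
$$\mathbb E\,R(f_{\tilde\theta})\le\min_{\|\theta\|\le B}R(\theta)+\tilde O\Big(\frac{d^2\log^*B}{n\epsilon}\Big).$$

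The proof is in Appendices A and B. The next theorem, proved in Appendix C, shows that the factor $\log^*B$ cannot be avoided.

**Theorem 2.** *Let $d\ge2$, $B\ge C\sqrt d$ and $\delta\le1/n^2$. For every $(\epsilon,\delta)$-DP algorithm that maps $n$ records to a function $\hat f:\mathbb R^d\to\mathbb R$, there is a distribution with*
$$\mathbb E\,R(\hat f)-\min_{\|\theta\|\le B}R(\theta)\ \ge\ c\min\Big\{1,\frac{d\log^*(B/\sqrt d)}{n\epsilon}\Big\}.$$
*Consequently, its worst-case excess risk against all $\theta\in\mathbb R^d$ is at least $c$, for every $n$.*

A bound that is uniform in $\theta$ is thus impossible. The adaptivity sought by Wang (2018) is still available.

**Corollary 3.** *There is an $(\epsilon,\delta)$-DP algorithm, given no bound on the coefficients, such that for every data set*
$$\mathbb E\,F(\hat f)\le\inf_{\theta\in\mathbb R^d}\Big\{F(\theta)+\tilde O\Big(\frac{d^2\log^*(2+\|\theta\|)}{\epsilon}\Big)\Big\}.$$
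*There is also one that satisfies the same bound for $R$ on every distribution, with the error term divided by $n$.*

**Remarks.** Suppose the features lie in $2^{-b}\mathbb Z^d$. Every nonzero eigenvalue of $X^TX$ is then at least $(n4^b)^{-d}$, so some least squares solution has norm at most $\sqrt n\,(n4^b)^{d/2}$. Theorem 1 therefore competes with *unconstrained* least squares at cost $\tilde O(d^2\log^*b/\epsilon)$ in polynomial time. The exponential mechanism in the table would pay $\tilde O(d^2b/\epsilon)$.

We make no running time claim for Corollary 3.

## 5 Conclusion

With no assumption on the design, the domain enters the price of privacy through $\log^*(\|\mathcal X\|\|\Theta\|/\|\mathcal Y\|)$. This dependence is necessary and is attained in polynomial time.

Our upper and lower bounds still differ by a factor of $d$, and we do not know which is closer to the truth. The algorithm has large constants and has not been evaluated experimentally.

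## A Analysis of Erode

We call a probability *negligible* if it is $O(n^5\beta)$. The accuracy arguments allow up to $n+1$ records.

Let $S^j$ be the set that remains after round $j$, with $S^0=S$. Call $(t_1,\dots,t_d)$ *valid* if
$$\tfrac12q_j(S^{j-1})\le t_j\le2q_j(S^j)\quad\text{for all }j. \tag{2}$$
Pivots increase as records are removed. Hence (2) holds whenever all calls to IP succeed, and it fails with negligible probability.

### A.1 Accuracy

**Lemma 4.** *Assume (2). After round $j$,*
$$\|z\|_\infty\le\Big|\sum_{l\le j}z_lu_l\Big|_{S^j}\quad\text{for all }z\in\mathbb R^j. \tag{3}$$
*Moreover, $|S\setminus S^d|\le dN$ and $V(S^d)\preceq M_0\preceq2^{3dL}V(S)$.*

*Proof.* By construction, $u_1,\dots,u_j$ is a basis of $E_j$. We prove (3) by induction.

Let $p=\sum_{l\le j}z_lu_l$. Its $j$-th coordinate is $2z_j/t_j$, so
$$|p|_{S^j}\ge q_j(S^j)\cdot2|z_j|/t_j\ge|z_j|.$$
Write $u_l^-$ for the vectors before the multiplication in round $j$. Then
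$$p=\frac{2z_j}{t_j}v_j(S^{j-1})+p',\qquad p'=\sum_{l<j}\big((1+\sigma)z_l+z_j\xi_l\big)u_l^- .$$
The two summands of $p$ are orthogonal for $|\cdot|_{S^{j-1}}$, so $|p'|_{S^{j-1}}\le|p|_{S^{j-1}}\le|p|_{S^j}$. The induction hypothesis gives
$$(1+\sigma)|z_l|\le|p|_{S^j}+\sigma|z_j|\le(1+\sigma)|p|_{S^j},$$
which proves (3).

For $j=d$, (3) gives $p^T(\sum_lu_lu_l^T)^{-1}p=\|z\|^2\le d\,|p|_{S^d}^2$. This is $V(S^d)\preceq M_0$.

Let $W_j=\sum_{l\le j}|u_l|_S$ after round $j$. By (2), $|2v_j(S^{j-1})/t_j|_S\le4$. Therefore $W_j\le(1+2\sigma)W_{j-1}+4$, and $W_d\le4d(1+2\sigma)^d$. Since $L\ge10$,
$$M_0\preceq dW_d^2\,V(S)\preceq2^{3dL}V(S).$$
Finally, there are only $dN$ removal steps. ∎

### A.2 Privacy

We prove a one-sided bound with a factor $O(L)$. Subsampling will turn it into differential privacy.

**Lemma 5.** *Let $S'=S\cup\{0\}$, where $0$ is one further record. For every event $E$,*
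$$\mathbb P(\mathrm{Erode}(S')\in E)\le11L\,\mathbb P(\mathrm{Erode}(S)\in E)+\text{negligible}.$$

*Proof.* **Step 1: the removal sequences.** The removals depend on none of the algorithm's other randomness. A run on $S$ is a sequence $\omega\in(S\cup\{\varnothing\})^{dN}$, where $\varnothing$ means that nothing is removed. Let $P(\omega)$ be its probability, and let $S_t$ be the set before step $t$.

Describe a run on $S'$ by a pair $(\omega,s)$. Here $s$ is the step at which record $0$ is removed, or $\infty$, and $\omega$ lists that removal as $\varnothing$. Let $P'(\omega,s)$ be its probability. Put $\ell_t=h_0(S_t\cup\{0\})$, which is a function of $\omega$.

Adding record $0$ cannot increase any other leverage. By (1), it cannot decrease the total leverage. So it increases neither the probability of removing a given $i\in S$ nor the probability of $\varnothing$. Also, $\varnothing$ always has probability at least $1/2$. Comparing the runs step by step gives
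$$P'(\omega,s)\le\frac{\ell_s}{d}P(\omega)\quad(s<\infty),\qquad P'(\omega,\infty)\le P(\omega).$$

Call $(\omega,s)$ *good* if $\sum_{t<s}\ell_t\le2dL$. Since $(1-x)e^x\le1$, the process
$$\mathbf 1\{s\ge t\}\exp\Big(\sum_{u<t}\frac{\ell_u}{2d}\Big)$$
is a nonnegative supermartingale under $P'$. A run therefore fails to be good with probability at most $e^{-L}$.

For fixed $\omega$, the good finite values of $s$ form an initial segment, over which the $\ell_s$ sum to at most $2dL+1$. Hence
$$\sum_{s:\,(\omega,s)\text{ good}}P'(\omega,s)\le(2L+2)P(\omega). \tag{4}$$

**Step 2: the scales.** Fix a good $(\omega,s)$ and compare it with the run $\omega$ on $S$. After step $s$ the sets agree. Up to step $s$,
$$(1-\ell_t)V(S_t\cup\{0\})\preceq V(S_t)\preceq V(S_t\cup\{0\}).$$
Use the same rounding variables $U$ in both runs. The integers noted at step $t$ then differ with probability at most
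$$\min\Big\{1,\ \tfrac12\log_2\frac1{1-\ell_t}\Big\}\le2\ell_t,$$
independently across steps.

The expected number of differences is at most $6dL$. By a Chernoff bound, there are at most $36dL$, except with negligible probability. This count is over all $d$ calls to IP together. By group privacy and composition, the law of $(t_1,\dots,t_d)$ in the run on $S'$ is at most $e$ times its law in the run on $S$, up to a negligible term.

**Step 3: the directions.** Fix scales that are valid for both runs, and suppose both runs hold the same $u_1,\dots,u_{j-1}$. Let $v$ and $v'$ be their stored vectors in round $j$.

We have $v-v'\in E_{j-1}$, and $v'$ is orthogonal to $E_{j-1}$ for $|\cdot|_{S'^{\,j-1}}$. Therefore
$$|v-v'|_{S'^{\,j-1}}\le|v|_{S'^{\,j-1}}\le|v|_{S^{j-1}}\le2t_j.$$
By (3) for the run on $S'$, the coefficients of $2(v-v')/t_j$ in the basis $u_1,\dots,u_{j-1}$ are at most $4$ in absolute value. The two laws of $u_j$ are thus within $2d/\sigma$ in total variation. Coupling round by round, the two outputs are within $2d^2\beta$.

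**Combining the steps.** In the run on $S'$, restrict to scales that are valid for that run. Change measure using Step 2. Then restrict further to scales valid for the run on $S$, and apply Step 3. Each restriction has negligible cost, so
$$\mathbb P(\mathrm{Erode}(S')\in E\mid\omega,s)\le e\,\mathbb P(\mathrm{Erode}(S)\in E\mid\omega)+\text{negligible}.$$
Sum over good runs using (4), and note that $e(2L+2)\le11L$. ∎

## B Proof of the results for ErodeSSP

### B.1 Proof of Theorem 1(i)

Fix $M_0$. If Step 2 does not stop, then $M_T\succeq(\frac12-\eta)^uM_{T-u}$. So for every possible record,
$$\|a_i\|_{M^{-1}}^2\le\sum_{u=1}^L2^{1-u}(\tfrac12-\eta)^{-u}\tau\le3L\tau. \tag{5}$$
Steps 2–4 are therefore Gaussian mechanisms for three kinds of query:

- $M_t^{-1/2}G(M_t)M_t^{-1/2}$, with sensitivity at most $\tau$;
- the counts, with sensitivity $1$;
- $M^{-1/2}g_t$, with sensitivity at most $\gamma K_t$.

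The squared ratios of sensitivity to noise sum to at most $\frac1{16L}+\frac1{18L}$. By Fact 10, these steps are $(1,\beta)$-DP.

Combine this with Lemma 5. Adding a record to $S$ multiplies the probability of any output event by at most $11eL\le30L$, up to a negligible term.

Let $Q'$ and $Q$ be the output laws with and without one extra input record. That record enters $S$ with probability $\rho$, so
$$(1-\rho)Q(E)\le Q'(E)\le(1+30L\rho)Q(E)+\delta.$$
Since $30L\rho=\epsilon$, both directions of $(\epsilon,\delta)$-DP follow.

The operation count is polynomial because IP runs on a domain of size $O(\log(nB))$, and all other steps are linear algebra. ∎

### B.2 Accuracy on the subsample

Fix $S$. Gaussian tail bounds give $\|\Xi_t\|=O(\tau dL^{3/2})$, except with negligible probability. So, for small $c$, the following hold together outside an event of negligible probability:

- the scales satisfy (2);
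- $\|\Xi_t\|\le\eta$ for all $t$;
- every count is perturbed by at most $\kappa$;
- $\|\zeta_t\|\le\gamma\kappa\sqrt d\,K_t$ for all $t$, where $\gamma\kappa\sqrt d\le1/100$.

We work on this event. Step 2 then does not stop. Put $H=\Omega+\sum_{i\in S}a_ia_i^T$.

**Lemma 6.** *All but $dN+d/\tau$ records of $S$ have $\bar w_i=1$. Moreover,*
$$0.95H\preceq M\preceq1.06H,\qquad \Omega\preceq B^{-2}I+3\beta V(S),\qquad \|a_i\|_{H^{-1}}\le\gamma.$$

*Proof.* Let $G^\circ$ be $G$ with its sum restricted to $S^d$. Both maps are monotone in the semidefinite order.

Since $G^\circ(V(S^d))\preceq V(S^d)$, the iterates of $G^\circ$ from $V(S^d)$ decrease. They are bounded below by $B^{-2}I$, so they converge to a fixed point $M^\circ\preceq V(S^d)\preceq M_0$. Taking the trace of $(M^\circ)^{-1}G^\circ(M^\circ)=I$ shows that at most $d/\tau$ records of $S^d$ have $w_i(M^\circ)<1$.

On our event,
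$$(\tfrac12-\eta)M_t+G(M_t)\preceq M_{t+1}\preceq(\tfrac12+\eta)M_t+G(M_t). \tag{6}$$
If $M_t\succeq M^\circ$, then $M_{t+1}\succeq G(M_t)\succeq G^\circ(M^\circ)=M^\circ$. Hence $w_i(M_t)\ge w_i(M^\circ)$ for all $t$, which proves the first claim.

Unrolling (6) over the last $L$ steps gives $(1-2\eta)^LH\preceq M\preceq(1+2\eta)^LH$. This is the comparison of $M$ with $H$. Together with (5), it gives $\|a_i\|_{H^{-1}}\le\gamma$.

Finally, $M_{t+1}\preceq0.6M_t+V(S)$ and $T-L\ge5dL$. Lemma 4 then gives $M_{T-L}\preceq3V(S)$, which bounds $\Omega$. ∎

**Lemma 7.** *Let $A=6(dN+d/\tau)+130$. For every $\|\theta\|\le B$,*
$$\sum_{i\in S}\Big[(y_i-f_{\tilde\theta}(x_i))^2+\tfrac12(f_{\tilde\theta}(x_i)-f_\theta(x_i))^2\Big]\le\sum_{i\in S}(y_i-x_i^T\theta)^2+A. \tag{7}$$

*Proof.* **The gradient stays small.** We claim that $\|g_t\|_{H^{-1}}\le K_t$ up to and including the stopping round, where $g_t$ is defined by the same formula. Initially, $\|g_0\|_{H^{-1}}\le\sqrt{n+1}\le K_0$.

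Suppose the claim holds at round $t$ and the algorithm continues. Write $K=K_t$ and $\Delta=\theta_{t+1}-\theta_t$. By Lemma 6,
$$\|\Delta\|_H\le2K,\qquad \|g_t-H\Delta\|_{H^{-1}}\le0.08K,\qquad |a_i^T\Delta|\le2\gamma K\le K/4.$$
At most $2\kappa+32\le3\kappa$ records have residual above $K/4$. All other records are unclipped in both $g_t$ and $g_{t+1}$. Each exceptional record contributes to $g_{t+1}-(g_t-H\Delta)$ a multiple of $a_i$ with coefficient at most $2K$ in absolute value. Hence
$$\|g_{t+1}\|_{H^{-1}}\le0.08K+6\kappa\gamma K\le K/2.$$

**A small gradient gives small loss.** Let $g$ and $K$ be the values at the stopping round. Append the rows of $\Omega^{1/2}$, with labels $0$, to the $(a_i,b_i)$. These extra rows are never clipped. For all rows, define:

- $\tilde r_i=b_i-a_i^T\tilde\theta$ and $r_i=b_i-a_i^T\theta$;
- $\psi_i$, the clipped value of $\tilde r_i$, so that $g=\sum_i\psi_ia_i$;
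- $\phi_i=a_i^TH^{-1}g$, so that $|\phi_i|\le\|g\|_{H^{-1}}\le K$.

Then $\sum_i(\psi_i-\phi_i)a_i=0$ and $\sum_i\phi_i\psi_i=\sum_i\phi_i^2=\|g\|_{H^{-1}}^2$.

On a clipped row, $|\psi_i|=K$, so $(\psi_i-\phi_i)(\tilde r_i-\psi_i)\ge0$. Consequently,
$$\sum_i(\psi_i-\phi_i)r_i=\sum_i(\psi_i-\phi_i)\tilde r_i\ge\sum_i(\psi_i-\phi_i)\psi_i=\sum_i(\psi_i-\phi_i)^2.$$
Expanding the square gives
$$\sum_ir_i^2-\sum_i(r_i-\psi_i+\phi_i)^2\ge\sum_i(\psi_i-\phi_i)^2=\sum_i\psi_i^2-\|g\|_{H^{-1}}^2.$$
Now use $(u+v)^2\ge u^2/2-v^2$ and drop the appended rows on the smaller side:
$$\sum_{i\in S}\Big[\psi_i^2+\tfrac12(r_i-\psi_i)^2\Big]\le\sum_{i\in S}(y_i-x_i^T\theta)^2+\theta^T\Omega\theta+2K^2. \tag{8}$$

**The stopping rule pays for $2K^2$.** Either $K=2$, or at least $32$ records have $\psi_i^2\ge K^2/16$. In both cases,
$$\sum_{i\in S}(\psi_i^2-4)_+\ge2K^2-128.$$
So (8) remains true with $\psi_i^2$ replaced by $\min\{\psi_i^2,4\}$ and $2K^2$ replaced by $128$.

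If $\bar w_i=1$, then $f_{\tilde\theta}(x_i)=[y_i-\psi_i]_1$, because $K\ge2$. The $i$-th term on the left of (7) is then at most $\min\{\psi_i^2,4\}+\frac12(r_i-\psi_i)^2$. Every other term is at most $6$, and there are at most $dN+d/\tau$ of them.

Finally, (7) is trivial unless $\sum_{i\in S}(y_i-x_i^T\theta)^2\le6|S|$. In that case $\theta^TV(S)\theta=O(n)$, so Lemma 6 gives $\theta^T\Omega\theta\le2$. ∎

### B.3 Proof of Theorem 1(ii) and (iii)

Fix the data set and a comparator $\theta$. For $\vartheta\in\mathbb R^d$, put
$$\Delta_i=f_\vartheta(x_i)-f_\theta(x_i),\qquad D_i=(y_i-f_\vartheta(x_i))^2-(y_i-f_\theta(x_i))^2,\qquad Z_i=D_i+\tfrac12\Delta_i^2.$$
Then $|D_i|\le4|\Delta_i|$ and $|Z_i|\le5|\Delta_i|$. Take $\lambda=1/100$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$(1-\rho)e^{\lambda\rho D_i/(1-\rho)}+\rho e^{-\lambda Z_i}\le1-\tfrac12\lambda\rho\Delta_i^2+41\lambda^2\rho\Delta_i^2\le1.$$
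Therefore $\mathbb Ee^{\lambda Y(\vartheta)}\le1$ over the choice of $S$, where
$$Y(\vartheta)=\frac\rho{1-\rho}\sum_{i\notin S}D_i-\sum_{i\in S}Z_i.$$

The hyperplanes $x_i^T\vartheta=k/n$, for integers $|k|\le n$, cut $\mathbb R^d$ into $n^{O(d)}$ faces. On each face, $Y$ varies by $O(1)$. Hence $\mathbb E\sup_\vartheta Y(\vartheta)=O(d\log n)$, with no dependence on $B$.

Take $\vartheta=\tilde\theta$. By Lemma 7,
$$\mathbb E\sum_{i\in S}Z_i\le\rho\,(F(\theta)-F(f_\theta))+A+O(1).$$
It follows that
$$\mathbb E\sum_{i\notin S}(y_i-f_{\tilde\theta}(x_i))^2\le(1-\rho)\Big[F(\theta)+\frac{A+O(d\log n)}\rho\Big]. \tag{9}$$
Lemma 7 also bounds the expected loss on $S$ by $\rho F(\theta)+A+O(1)$. Adding the two bounds proves (ii), because $A=\tilde O(d^2\log^*B)$.

For (iii), apply (9) to $n+1$ i.i.d. records. Given $i\notin S$, record $i$ is a fresh test point for the algorithm run on the other $n$ records. So the left side of (9) has expectation $(n+1)(1-\rho)\,\mathbb ER(f_{\tilde\theta})$, while $\mathbb EF(\theta)=(n+1)R(\theta)$. ∎

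### B.4 Proof of Corollary 3

Let $J=\lceil\log_2n\rceil+1$. For $0\le k<J$, let $B_k$ be a tower of $2^k$ twos. Run Algorithm 2 for each $B_k$ with budget $(\epsilon/(2J),\delta/J)$.

If $\log^*(2+\|\theta\|)>n$, the claimed bound is trivial. Otherwise some $B_k\ge\|\theta\|$ has $\log^*B_k\le2\log^*(2+\|\theta\|)$. For the first statement, choose among the $J$ predictors using Fact 11 with budget $\epsilon/2$.

For the second statement, split the records by fair coins. Train the $J$ predictors on the first part, which only halves $\rho$. Let $\mathcal G$ be the set of their convex combinations with weights in $n^{-1}\mathbb Z$. Choose $\hat f\in\mathcal G$ by applying Fact 11 to the second part, whose size we call $n_2$.

Let $f^*$ minimize $R$ over the convex hull, and put $X_f=(y-f(x))^2-(y-f^*(x))^2$. By convexity,
$$\mathbb EX_f^2\le16\,\mathbb E(f-f^*)^2\le16\,\mathbb EX_f.$$
Thus $\mathbb E\exp\big((\frac12\mathbb EX_f-X_f)/32\big)\le1$. Some member of $\mathcal G$ has excess risk $O(J/n)$ over $f^*$. Taking a maximum over $\mathcal G$ therefore gives
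$$\mathbb E\big[n_2(R(\hat f)-R(f^*))\big]=O(J\log n/\epsilon).$$
Since $n_2\ge n/4$ except with probability $e^{-n/8}$, the claim follows. ∎

## C Proof of Theorem 2

Let $c_0$ be a small constant, and let $c_1$ be the constant of Fact 9. Put
$$p=\lfloor d/2\rfloor,\qquad \Lambda=\Big\lfloor\sqrt{\log_{10}\big(B/(2\sqrt d)\big)}\Big\rfloor,$$
$$m=\min\{\lfloor c_1\log^*\Lambda\rfloor,\lceil n\epsilon\rceil\},\qquad \alpha=c_0\min\Big\{1,\frac{pm}{n\epsilon}\Big\}.$$
For large $C$, we have $m\ge1$, and $\alpha$ has the order of the claimed bound. Suppose that a learner has excess risk at most $\alpha/100$ on every distribution. We derive a contradiction.

The $(\frac15,\frac1{50m^2})$-DP mechanisms from $[\Lambda]^m$ to $[\Lambda]$ form a compact convex set. By Fact 9 and the minimax theorem, there is a distribution $\mu$ on $[\Lambda]^m$ under which each of them finds an interior point with probability less than $3/4$.

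**The hard distributions.** For each block $j\le p$, draw $D_j\sim\mu$ and independent uniform signs $s_{j,1},\dots,s_{j,\Lambda^2}$. Divide the indices $1,\dots,\Lambda^2$ into $\Lambda$ consecutive groups of size $\Lambda$. With $Z=2\cdot10^{\Lambda^2}$, define
$$x_{j,l}=\frac{10^l}Z\Big(e_{2j}-\sum_{k<l}s_{j,k}10^{-k}\,e_{2j-1}\Big),\qquad \theta=Z\sum_{j\le p}\Big(e_{2j-1}+\sum_ks_{j,k}10^{-k}\,e_{2j}\Big).$$
Then $\|x_{j,l}\|\le1$, $\|\theta\|\le Z\sqrt d\le B$, and $|x_{j,l}^T\theta-s_{j,l}|\le1/9$.

A record equals $(0,0)$ with probability $1-\alpha$. Otherwise, choose uniformly a block $j$, one of the $m$ entries $z$ of $D_j$, and an index $l$ in group $z$. The record is then $(x_{j,l},s_{j,l})$. Thus $R(\theta)\le\alpha/81$.

**An interior point mechanism.** On input $D$, choose $j$ uniformly and set $D_j=D$. Generate the other blocks and all signs as above, draw $n$ records, and run the learner.

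Say that $\hat f$ errs at $l$ if $\hat f(x_{j,l})s_{j,l}\le0$. Output the largest group in which it errs on at most a quarter of the indices, or $1$ if there is none.

**Accuracy for $D\sim\mu$.** Each error costs squared loss at least $1$. So the expected error rate on a record from block $j$ is at most $\frac1{100}+\frac1{81}\le\frac1{40}$. By Markov's inequality, some group listed in $D$ qualifies with probability at least $0.9$. The output is then at least $\min D$.

The signs in groups above $\max D$ are independent of the training data, and $x_{j,l}$ depends only on earlier signs. Each prediction in those groups is therefore correct with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, one of them qualifies with probability at most $\Lambda e^{-\Lambda/8}\le0.05$.

The mechanism thus succeeds with probability at least $0.85$.

**Privacy.** Fix $j$, the other blocks, the signs, and one position in $D$. Let $S_0$ be the sample with every record generated from that position replaced by $(0,0)$. The law of $S_0$ does not depend on the entry in that position.

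Given $S_0$, each zero record is independently a replaced one, with probability at most $2\alpha/(pm)$. The number $k$ of replaced records is therefore binomial, with mean at most
$$\nu=\frac{2\alpha n}{pm}\le2c_0\min\{n,1/\epsilon\}.$$

Let $Q_0$ be the probability of an output event when the learner receives $S_0$. By group privacy, its probability on the true sample lies between
$$e^{-2\epsilon k}Q_0-2k\delta\quad\text{and}\quad e^{2\epsilon k}(Q_0+2k\delta).$$
The binomial moment generating function gives $\mathbb Ee^{\pm2\epsilon k}=e^{\pm O(c_0)}$ and $\mathbb E[ke^{2\epsilon k}]=O(\nu)$. Comparing two values of the entry through $Q_0$ shows that the mechanism is $(O(c_0),O(\nu\delta))$-DP.

Since $\delta\le1/n^2$ and $m\le\lceil n\epsilon\rceil$, we have $\nu\delta\le8c_0/m^2$. For small $c_0$, the mechanism is $(\frac15,\frac1{50m^2})$-DP, which contradicts the choice of $\mu$.

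Letting $B\to\infty$ gives the last statement of the theorem. ∎

## D Utility lemmas

We quote four published results. In Facts 8 and 9, neighboring inputs differ by replacing one entry.

**Fact 8** (Cohen et al., 2023). Let $\mathcal D$ be a finite ordered set and le…52195 tokens truncated…
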